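\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\mc}[1]{\mathcal{#1}}
\renewcommand{\Pr}[1]{\operatorname{\mathbf{Pr}}\left[#1\right]}
\newcommand{\Ex}[1]{\operatorname{\mathbf{E}}\left[#1\right]}
\newcommand{\pt}{\tilde{p}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bin}{Bin}

\title{A Short Proof of Constant Maximum Load\\ for Coded Load Balancing in Cache Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider $n$ servers that cache coded chunks of files at random, in proportion to file popularity. Each of $n$ independent requests arrives at a uniformly random server and collects $\ell$ chunks of its file. The main theorem of Jafari Siavoshani, Parvaresh, Pourmiri and Shariatpanahi states that, for $\ell=\Omega(\log n)$, the maximum load is $O(1)$ with high probability. It covers the grid, where the nearest chunks are collected, and locally symmetric networks, where the chunks are sampled from a ball around the request.

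Here, we derive both cases from one application of Markov's inequality and one union bound. The idea is to examine a single request of an overloaded server, namely the one that searched deepest to reach it. In both settings, the proof gives a maximum load of $O(1+(\log n)/\ell)$ with probability at least $1-2/n$, for every $\ell\ge1$ and for any library size, cache size and popularity distribution.
\end{abstract}

\centerline{\textbf{Keywords}}
Cache Networks, Coded Caching, Load Balancing, Maximum Load, Nearest Neighbors.

\section{Introduction}

We begin with the problem and the idea of our proof. We then review the earlier proof and the sources of related ideas, and close with an outline.

\subsection{Motivation and Paper Contributions}
A content delivery network should answer requests from nearby caches without overloading any of them. On a grid of $n$ servers with $n$ random requests, sending each request to the nearest replica of its file can produce a maximum load of order $\log n$ \cite{JPS18}. Jafari Siavoshani, Parvaresh, Pourmiri and Shariatpanahi \cite{JPPS} proposed to cut each file into $\ell$ pieces, cache random linear combinations of the pieces according to popularity, and let $\ell$ servers share each request. Their main result is that $\ell=\Omega(\log n)$ brings the maximum load down to $O(1)$ with high probability. They state it for the grid \cite[Theorem~1]{JPPS} and, with a randomized choice of servers, for locally symmetric networks \cite[Theorem~3]{JPPS}.

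In this paper we give one short, self-contained proof of both statements. Think of a request as scanning the servers in its order of preference. Its \emph{depth} at a server $u$ is the number of servers scanned up to $u$, multiplied by the probability that a server holds the requested file. Suppose that $u$ is overloaded, and take the deepest request that it answers. This request has passed fewer than $\ell$ holders of its file, although many requests have no greater depth. Up to depth $d$, however, one expects about $d$ holders and only $O(d)$ requests. These two counts are independent, and $d$ cancels from the product of their exponential moments. Hence the analysis needs no search radius, no typical event for the cache contents, and no union bound over the library.

The argument works for every $\ell\ge1$ and bounds the maximum load by $O(1+(\log n)/\ell)$ in both settings. The constants are explicit and do not depend on the library, the popularities or the cache size. It also shows that the nearest servers may be used on any connected locally symmetric network, provided that ties are broken at random.

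\subsection{Related Works}
To our knowledge, the only earlier proof of the theorem is the one in \cite{JPPS}. It assigns a radius to every file. A Chernoff bound and union bounds over servers and files (at most $n$ of them) show that all balls of these radii contain enough chunks. The proof then estimates the probability that one request uses a given server, and finishes with a second Chernoff bound and another union bound. These steps are carried out once for the grid and once for locally symmetric networks. The second Chernoff bound needs a further argument: its summands are independent given the cache contents, whereas their means are estimated on average over the cache contents. Our proof accounts for this dependence.

The uncoded case $\ell=1$ on the grid is analyzed in \cite{JPS18} for uniform popularity, by bounding the sizes of all Voronoi cells. We take from \cite{JPS18,JPPS} the observation that, under proportional placement, the greater demand for a popular file is offset by its shorter search distance.

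On another line of research, Devroye, Gy\"orfi, Lugosi and Walk \cite{DGLW} compute the limiting moments of the measure of a random Voronoi cell by considering several test points and singling out the farthest. This is the closest precedent we know for our use of the deepest request. Our condition (A3) below plays the role of Stone's bound on the number of points that have a given point among their nearest neighbors \cite{Stone}. Applying Markov's inequality to an exponential moment is the standard method of Chernoff \cite{Chernoff}. No result from these papers is assumed in our proofs.

\subsection{Paper Structure}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:grid} treats the grid and contains our only lemma. Section~\ref{sec:general} applies the same lemma to locally symmetric networks, and Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}

\subsection{Notation}
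The network is a graph $G=(V,E)$ whose $n$ vertices are the servers. We write $\dist(u,v)$ for the shortest path distance, and $B_r(u)\triangleq\{v:\dist(u,v)\le r\}$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $n^{-\Omega(1)}$. Logarithms written $\log$ are to base $2$. Recall that a binomial variable $X\sim\Bin(m,\theta)$ satisfies, for every $z>0$,
\begin{equation}\label{eq:binomial}
\Ex{z^X}=\big(1+(z-1)\theta\big)^m\le e^{(z-1)m\theta}.
\end{equation}

\subsection{Problem Setting}
The model is that of \cite{JPPS}, and our three algorithms carry the same numbers as theirs. There are $K$ files of $F$ bits each, with an arbitrary popularity distribution $\mc{P}=\{p_1,\dots,p_K\}$. Files with $p_k=0$ are never cached or requested, so we discard them. Every file is cut into $\ell\ge1$ pieces, and a \emph{coded chunk} is a random linear combination of these pieces, of size $F/\ell$ bits. A cache has the capacity of $M$ files, that is, of $M\ell$ chunks, where $M\ell$ is a positive integer. The servers run Algorithm~\ref{alg:placement} independently.

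\begin{algorithm}[H]
\caption{Placement at server $u$}\label{alg:placement}
\begin{algorithmic}[1]
\State Draw $M\ell$ files independently from $\mc{P}$
\State For each draw, store one coded chunk of the file drawn
\end{algorithmic}
\end{algorithm}

Let $\mc{C}_u$ be the set of files drawn by $u$, so that $|\mc{C}_u|\le M\ell$. We call $u$ a \emph{holder} of file $k$ if $k\in\mc{C}_u$. For each $k$, the servers are holders independently, with probability
\[
\pt_k\triangleq1-(1-p_k)^{M\ell}.
\]

Next, $n$ requests arrive, independently of each other and of the caches. Request $j$ has a uniformly random origin $v_j\in V$ and, independently, asks for a file $k_j$ drawn from $\mc{P}$. A \emph{delivery strategy} selects the holders that \emph{answer} each request. Each of them sends one chunk.

\begin{definition}[Maximum Load]
Let $S_u$ be the number of requests answered by server $u$. The maximum load is the largest amount of data supplied by one server, in units of $F$ bits:
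\[
L\triangleq\frac1\ell\max_{u\in V}S_u.
\]
\end{definition}

\section{Coded Load Balancing in Grid Networks}\label{sec:grid}

In this section $G$ is the $\sqrt n\times\sqrt n$ grid or torus, and requests are served by Algorithm~\ref{alg:nearest}.

\begin{algorithm}[H]
\caption{Nearest delivery for request $j$}\label{alg:nearest}
\begin{algorithmic}[1]
\State Select the $\ell$ holders of $k_j$ nearest to $v_j$
\State Send one chunk of $k_j$ from each of them to $v_j$
\end{algorithmic}
\end{algorithm}

\begin{remark}
If fewer than $\ell$ holders are available, here or in Algorithm~\ref{alg:ball}, we let all of them answer. Rejecting such a request could only lower the load. See Remark~\ref{rem:enough} for a condition under which this case does not arise w.h.p.
\end{remark}

We first isolate what the proof needs from a strategy. A \emph{list} is a set of servers arranged in order of preference, with ties allowed. The \emph{rank} of a listed server is one plus the number of servers strictly ahead of it. An unlisted server has rank $\infty$.

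\begin{definition}[Spread Strategy]\label{def:spread}
Let $c\ge1$. A strategy is \emph{$c$-spread} if each request $j$ can be given a list $\pi_j$, with ranks $R_j(\cdot)$, such that the following hold.
\begin{itemize}
\item[(A1)] The pairs $(k_j,\pi_j)$ form an i.i.d.\ sequence that is independent of the caches.
\item[(A2)] If $u$ answers request $j$, then $u$ is a listed holder of $k_j$, and fewer than $\ell$ holders of $k_j$ are strictly ahead of $u$ in $\pi_j$.
\item[(A3)] For every server $u$, file $k$ and real $x\ge0$,
\[
\Pr{R_j(u)\le x\mid k_j=k}\le cx/n.
\]
\end{itemize}
\end{definition}

Only (A3) involves the geometry of the network. It says that no server appears near the top of the lists too often.

\begin{thm}[Maximum Load of Grid]\label{thm:grid}
On the $\sqrt n\times\sqrt n$ grid or torus, for any $K$, $\mc{P}$, $M$ and $\ell$, and any way of breaking ties, Algorithm~\ref{alg:nearest} satisfies
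\[
L\le32\left(1+\frac{3\log n}{\ell}\right)
\]
with probability at least $1-2/n$. In particular, if $\ell=\Omega(\log n)$, then $L=O(1)$ w.h.p.
\end{thm}

\begin{proof}
Let $\pi_j$ list all servers by their distance from $v_j$, with equidistant servers tied. Then (A1) and (A2) hold.

To check (A3), let $h$ be the larger of the horizontal and vertical distances between $u$ and $v_j$. Number the columns $0,1,\dots,\sqrt n-1$ in order of distance from $v_j$, so that column $a$ is at distance at most $a$. Number the rows likewise. If $a+b<h$, the server in column $a$ and row $b$ is strictly closer to $v_j$ than $u$ is. Therefore
\[
R_j(u)\ge1+\frac{h(h+1)}2\ge\frac{(2h+1)^2}8.
\]
Thus $R_j(u)\le x$ forces $(2h+1)^2\le8x$, which confines $v_j$ to a square of at most $8x$ servers centered at $u$. So the strategy is $8$-spread, and Lemma~\ref{lem:main} below completes the proof.
\end{proof}

\begin{lemma}\label{lem:main}
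With probability at least $1-2/n$, a $c$-spread strategy satisfies $L\le4c\,\big(1+3(\log n)/\ell\big)$.
\end{lemma}

\begin{proof}
Fix a server $u$ and condition on $\mc{C}_u$. Define the \emph{depth} of request $j$ by
\[
D_j\triangleq
\begin{cases}
\pt_{k_j}R_j(u)&\text{if }k_j\in\mc{C}_u,\\
\infty&\text{otherwise.}
\end{cases}
\]
We have $1-\pt_k\le e^{-M\ell p_k}\le1/(1+M\ell p_k)$, which rearranges to $p_k/\pt_k\le p_k+1/(M\ell)$. Hence (A3) and $|\mc{C}_u|\le M\ell$ give, for every real $d\ge0$,
\begin{equation}\label{eq:depth}
\Pr{D_j\le d}\le\frac{cd}{n}\sum_{k\in\mc{C}_u}\frac{p_k}{\pt_k}\le\frac{2cd}{n}.
\end{equation}

For a request $j$ of finite depth, let $X_j$ be the number of holders of $k_j$ strictly ahead of $u$ in $\pi_j$, and let $N_j\triangleq|\{i:D_i\le D_j\}|$. Put $t\triangleq4c(\ell+3\log n)$. If $S_u\ge t$, then by (A2) the event
\[
\mc{E}_{u,j}\triangleq\{D_j<\infty,\ X_j\le\ell-1,\ N_j\ge t\}
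\]
occurs for some $j$, namely for a deepest request answered by $u$.

Now fix any index $j$, and condition also on a value of $(k_j,\pi_j)$ with $d\triangleq D_j<\infty$. Then $X_j$ depends only on the other caches and $N_j$ only on the other requests, so they are independent by (A1). The variable $X_j$ is binomial with mean $\pt_{k_j}(R_j(u)-1)\ge d-1$. The variable $N_j-1$ is binomial with mean at most $2cd$, by \eqref{eq:depth}. With $z\triangleq1+1/(4c)$, inequality \eqref{eq:binomial} gives
\begin{align*}
\Ex{2^{-X_j}}&\le e^{-(d-1)/2}\le2e^{-d/2},\\
\Ex{z^{N_j}}&\le z\,e^{d/2}\le2e^{d/2}.
\end{align*}
The product of the two bounds is $4$, whatever the value of $d$. By Markov's inequality and Bernoulli's inequality $z^{4c}\ge2$,
\begin{align*}
\Pr{\mc{E}_{u,j}}&\le2^{\ell-1}z^{-t}\,\Ex{2^{-X_j}z^{N_j}}\\
&\le2^{\ell+1}\,2^{-t/(4c)}=2/n^3.
\end{align*}
This bound does not depend on the values conditioned on, so it also holds unconditionally. A union bound over the $n^2$ pairs $(u,j)$ yields $\Pr{\max_uS_u\ge t}\le2/n$, as required.
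\end{proof}

\section{Coded Load Balancing in General Networks}\label{sec:general}

We now turn to the class of networks introduced in \cite{JPPS}, and give a name to the constant in its definition.

\begin{definition}[Locally Symmetric]
A graph is \emph{locally symmetric with constant $c$} if $|B_r(u)|\le c\,|B_r(v)|$ for all servers $u,v$ and all integers $r\ge0$.
\end{definition}

For example, the hypercube and all other vertex-transitive graphs have $c=1$. On locally symmetric networks, \cite{JPPS} uses Algorithm~\ref{alg:ball}, with radii $r_1,\dots,r_K$ computed from the graph and the probabilities $\pt_k$. We allow any radii that are fixed before the caches and requests are drawn.

\begin{algorithm}[H]
\caption{Random delivery for request $j$}\label{alg:ball}
\begin{algorithmic}[1]
\State Among the holders of $k_j$ within distance $r_{k_j}$ of $v_j$, select $\ell$ uniformly at random, without replacement
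\State Send one chunk of $k_j$ from each of them to $v_j$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Maximum Load of Locally Symmetric Graphs]\label{thm:general}
Let $G$ be locally symmetric with constant $c$. For any $K$, $\mc{P}$, $M$ and $\ell$, and any fixed radii, Algorithm~\ref{alg:ball} satisfies
\[
L\le4c\left(1+\frac{3\log n}{\ell}\right)
\]
with probability at least $1-2/n$. In particular, if $c=O(1)$ and $\ell=\Omega(\log n)$, then $L=O(1)$ w.h.p.
\end{thm}

\begin{proof}
We may carry out the random selection by letting $\pi_j$ be a uniformly random ordering of $B_{r_{k_j}}(v_j)$, drawn afresh for each request, and taking its first $\ell$ holders. Then (A1) and (A2) hold. Moreover,
\[
\Pr{R_j(u)\le x\mid k_j=k}
\le\frac1n\sum_{v\in B_{r_k}(u)}\frac{x}{|B_{r_k}(v)|}\le\frac{cx}{n}.
\]
So the strategy is $c$-spread, and Lemma~\ref{lem:main} applies.
\end{proof}

Note that local symmetry was used only at the radii $r_1,\dots,r_K$. This completes the proof of \cite[Theorems~1 and~3]{JPPS}. The following further consequence of Lemma~\ref{lem:main} shows that the radii can also be removed from the algorithm.

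\begin{cor}\label{cor:nearest}
Let $G$ be connected and locally symmetric with constant $c$. Suppose that Algorithm~\ref{alg:nearest} breaks ties uniformly at random, independently for each request. Then, for any $K$, $\mc{P}$, $M$ and $\ell$, we have $L\le8c\,\big(1+3(\log n)/\ell\big)$ with probability at least $1-2/n$.
\end{cor}

\begin{proof}
List the servers by distance from the origin, with equidistant servers in uniformly random order. Then (A1) and (A2) hold, and it suffices to check (A3) with constant $2c$ for $x\le n$. Let $r\ge0$ be the least integer such that every ball of radius $r$ has at least $x$ servers. We distinguish three kinds of origin $v$.

If $\dist(u,v)>r$, the rank of $u$ exceeds $|B_r(v)|\ge x$.

At most $cx$ origins have $\dist(u,v)<r$. Indeed, if $r\ge1$, some ball of radius $r-1$ has fewer than $x$ servers, and so $|B_{r-1}(u)|\le cx$.

If $\dist(u,v)=r$, the rank of $u$ is uniform on a final segment of $\{1,\dots,|B_r(v)|\}$. It is therefore at most $x$ with probability at most $x/|B_r(v)|\le cx/|B_r(u)|$.

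Averaging over $v$ gives the bound $2cx/n$.
\end{proof}

\begin{remark}\label{rem:enough}
The load bounds hold whether or not every request finds $\ell$ holders. That all of them do requires an assumption, since a very rare file may be cached nowhere. It is enough that, for every $k$, each list for file $k$ has at least $(2\ell+4\ln n)/\pt_k$ servers. Then, by \eqref{eq:binomial}, the number $X$ of holders on a given list satisfies
\[
\Pr{X<\ell}\le2^\ell\,\Ex{2^{-X}}\le2^\ell e^{-\ell}n^{-2}\le n^{-2}.
\]
So all $n$ requests receive $\ell$ chunks with probability at least $1-1/n$.
\end{remark}

\section{Discussions and Concluding Remarks}\label{sec:conclusion}
We have reproved the maximum load theorem of \cite{JPPS} by comparing two independent binomial variables at the deepest request of a server. Popularity and cache size enter only through the deterministic inequality $\sum_{k\in\mc{C}_u}p_k/\pt_k\le2$ in \eqref{eq:depth}, and the topology enters only through (A3). Table~\ref{tab:summary} collects the resulting bounds.

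\begin{table}[h]
\centering
\caption{Constants $A$ for which $L\le A\,(1+3(\log n)/\ell)$ with probability at least $1-2/n$.}
\label{tab:summary}
\begin{tabular}{|l|l|c|}
\hline
Network & Delivery & $A$\\
\hline
Grid or torus & Algorithm~\ref{alg:nearest}, arbitrary ties & $32$\\
\hline
Locally symmetric, constant $c$ & Algorithm~\ref{alg:ball}, any fixed radii & $4c$\\
\hline
The same, and connected & Algorithm~\ref{alg:nearest}, random ties & $8c$\\
\hline
\end{tabular}
\end{table}

For $\ell=1$, Algorithm~\ref{alg:nearest} is the nearest replica strategy, and Theorem~\ref{thm:grid} bounds its maximum load on the grid by $O(\log n)$ for every popularity distribution. This upper bound is proved in \cite{JPS18} for uniform popularity and stated there without proof for Zipf popularity. Thus the uncoded and coded upper bounds are two cases of one inequality.

Finally, we have not optimized the constants, and we do not claim that the bound is tight for every $\ell$. The communication cost is the subject of a separate result \cite[Theorem~2]{JPPS}, which we neither use nor reprove.

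\begin{thebibliography}{9}

\bibitem{JPS18}
M.~Jafari Siavoshani, A.~Pourmiri, and S.~P. Shariatpanahi, ``Storage, communication, and load balancing trade-off in distributed cache networks,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, 2018. arXiv:1706.10209.

\bibitem{JPPS}
M.~Jafari Siavoshani, F.~Parvaresh, A.~Pourmiri, and S.~P. Shariatpanahi, ``Coded load balancing in cache networks,'' arXiv:1707.09757.

\bibitem{DGLW}
L.~Devroye, L.~Gy\"orfi, G.~Lugosi, and H.~Walk, ``On the measure of Voronoi cells,'' \emph{J. Appl. Probab.}, vol.~54, 2017. arXiv:1512.04267.

\bibitem{Stone}
C.~J. Stone, ``Consistent nonparametric regression,'' \emph{Ann. Statist.}, vol.~5, pp.~595--620, 1977.

\bibitem{Chernoff}
H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol.~23, pp.~493--507, 1952.

\end{thebibliography}

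\end{document}
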